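# Phase Blindness and the Infinite-Depth Limit of CNNs: Why Ultra-Deep Vanilla Networks Need Delta-Orthogonal Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal kernels give arbitrarily deep vanilla convolutional networks (CNNs) a well-conditioned Jacobian. Yet Xiao et al. (2018) observed that test accuracy falls with depth when the kernels are spatially spread, and holds steady when they are Delta-Orthogonal. We determine exactly what can be learned in each case as the depth $L$ tends to infinity. The setting is a pooled tanh network with a fixed number of channels, at the signal scale required for dynamical isometry. With spread kernels the network becomes *blind to Fourier phase*: the functions available at bounded distance from initialization are precisely the continuous functions of the mean and power spectrum of the input. With Delta-Orthogonal kernels they are all continuous translation-invariant functions. Up to shifts, no other isotropic orthogonal initialization has this property. In both cases noisy gradient descent approaches the best test error in the class, with numbers of steps and samples independent of depth. Plain gradient descent separates generic images from their upside-down copies in $O(1)$ steps from one initialization, and needs $\Omega(\sqrt L)$ steps from the other.

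## 1. Introduction

Xiao et al. (2018) trained vanilla CNNs with 10,000 layers by choosing kernels that achieve dynamical isometry (Pennington et al., 2017). They proposed two constructions. The first, their Algorithm 1, draws an orthogonal kernel spread over the whole filter. The second, Delta-Orthogonal initialization, places one orthogonal matrix at the central tap. Only the second maintained its test accuracy at large depth. They hypothesized that the first fails because spatially non-uniform modes of the covariance are attenuated.

An orthogonal convolution destroys no information, however, and the covariance at initialization does not say what a trained network can compute. Xiao et al. (2020) analyzed the tangent kernel of deep, infinitely wide CNNs and left the effect of the non-uniform modes on test performance as an open direction. Later methods for training without skip connections take Delta kernels as a premise (Martens et al., 2021).

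The theory of orthogonal initialization at finite width has concentrated on fully-connected networks. It includes depth-independent convergence for linear networks (Hu et al., 2020) and expansions in the inverse width for nonlinear ones (Day et al., 2023; Guillen & Gerken, 2026). In a related line of work, Li, Lin & Shen (2022) proved universal approximation for CNNs with a constant number of channels and unrestricted weights. Lee et al. (2022) proved trainability of deep narrow networks from a specially designed initialization. Chizat (2025) showed that residual networks of fixed width average over their random layers during training. None of these results distinguishes between two orthogonal initializations of one architecture.

In this work we prove that the choice of orthogonal kernel decides which functions an ultra-deep CNN can learn. Under dynamical isometry each layer is only slightly nonlinear, and the nonlinear effects accumulate over many layers. Meanwhile the product of the kernels performs a random walk on a compact group, so the network feels the *group average* of its nonlinearity. For Delta-Orthogonal kernels this average acts pixel by pixel. For spread kernels it couples frequencies only through their energies. The network then acquires a symmetry that its architecture lacks: it cannot distinguish an image from a phase-scrambled copy. Phase carries most of the recognizable content of images (Oppenheim & Lim, 1981), so the restriction is severe.

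We identify the resulting model class exactly for both constructions and show that Delta-Orthogonal initialization is essentially the only universal one. We then prove matching upper and lower bounds on the test error after training. No result requires the number of channels to grow.

## 2. Theoretical results

This section sets up the model and states the structural results. All proofs are in the Supplemental Material (SM).

### 2.1. Networks at the scale of dynamical isometry

Let $sp=\mathbb Z_n^d$ be a periodic grid and let $ker=\{-k,\dots,k\}^d$, with $k\ge1$ and $n>4k$. Inputs have $c_0$ channels and lie in a closed Euclidean ball $X$ of positive radius centered at zero. They are padded with zeros to $c\ge c_0+4$ channels.

For a field $v:sp\to\mathbb R^c$, write $|v|$ for the Euclidean norm, $\langle v\rangle$ for the spatial mean, and $\hat v(\theta)=\langle e^{-i\theta\cdot\alpha}v(\alpha)\rangle$. A convolution and its symbol are
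$$
(Kv)(\alpha)=\sum_\beta K(\beta)v(\alpha+\beta),\qquad \hat K(\theta)=\sum_\beta K(\beta)e^{i\theta\cdot\beta},\qquad \theta\in\tfrac{2\pi}{n}\mathbb Z_n^d .
$$
It is *local* if its taps $K(\beta)$ vanish outside $ker$. An *initialization* is a law $\mu$ on local orthogonal convolutions that is isotropic: $OK$ has the same law as $K$ for every channel rotation $O\in O(c)$.

Draw $K^1,\dots,K^L$ independently from $\mu$. The network is
$$
z^0=\frac{x}{\sqrt L},\qquad z^l=\tanh\Big(\big(K^l+\tfrac{\omega^l}{\sqrt L}\big)z^{l-1}+\tfrac{\nu^l}{L}\Big),\qquad f_u(x)=\sqrt L\;a\cdot\langle z^L\rangle. \tag{2.1}
$$
The trainable vector $u$ collects the taps of the local convolutions $\omega^l$, the biases $\nu^l\in\mathbb R^c$, and the readout $a\in\mathbb R^c$. Trained kernels need not be orthogonal. Gradient descent on $u$ is ordinary gradient descent with learning rates proportional to $1/L$ for kernels, $1/L^2$ for biases, and $L$ for the readout weights. These rates keep the tangent kernel bounded as $L\to\infty$ (Lemma A.2).

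At $u=0$, every singular value of $J=\partial z^L/\partial z^0$ lies in $[(1-|x|^2/L)^L,1]$ once $L\ge|x|^2$. Thus *every* $\mu$ achieves dynamical isometry.

The input scale is forced by this requirement. From $\tanh^2t\ge t^2/(1+t^2)$ we get $|z^l|^{-2}\le|z^0|^{-2}+l$, and hence
$$
|\det J|\le e^{-\sum_l|z^l|^2}\le\frac{|z^0|^{-2}+1}{|z^0|^{-2}+1+L}.
$$
This stays away from zero only if $|z^0|^2=O(1/L)$.

Throughout, $n,d,k,c,X$ and $\mu$ are fixed, and constants may depend on them.

### 2.2. Two kinds of orthogonal kernel

Write $\theta\sim\theta'$ if $\hat K(\theta)$ and $\hat K(\theta')$ are proportional for every $K$ in the support of $\mu$.

**Definition 2.1.** An initialization is of *Delta type* if $K$ almost surely has a single nonzero tap. It is *dispersive* if $\theta\sim\theta'$ implies $\theta=\theta'$.

Delta-Orthogonal initialization is the Delta type whose tap is central. Algorithm 1 of Xiao et al. (2018), for $d=2$, produces up to centering and transposition the symbol
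$$
H\prod_{j=1}^{2k}\big(P_j+e^{i\theta_1}(1-P_j)\big)\big(Q_j+e^{i\theta_2}(1-Q_j)\big). \tag{2.2}
$$
We take $H$ to be Haar orthogonal and $P_j,Q_j$ to be orthogonal projections with rotation-invariant laws, all independent. Each rank lies strictly between $0$ and $c$ with positive probability. This initialization is dispersive (Lemma B.3).

### 2.3. Phase blindness

Let $\Psi_\mu$ be the group of real scalar filters $\psi$ such that $|\hat\psi|=1$, $\hat\psi(0)=1$, and $\hat\psi(\theta)=\hat\psi(\theta')$ whenever $\theta\sim\theta'$. For dispersive $\mu$ these are all the filters that change Fourier phases and preserve the mean. Two inputs are then related by some $\psi\in\Psi_\mu$ exactly when they share the *second-order statistics*
$$
\Sigma(x)=\Big(\langle x\rangle,\ \big(\hat x(\theta)\hat x(\theta)^*\big)_\theta\Big).
$$
For a grayscale image, $\Sigma(x)$ consists of the mean and the power spectrum.

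**Theorem 2.1.** *For every initialization there are a constant $C$ and a function $\zeta$ of the kernels, with $\mathbb E\zeta^2\le C/L$, such that*
$$
|f_u(\psi x)-f_u(x)|\le Ce^{C|u|}\,\zeta
$$
*simultaneously for all $|u|\le\sqrt L$, $x\in X$ and $\psi\in\Psi_\mu$.*

The bound is uniform in $u$, so it applies to any training algorithm and any amount of data. With high probability, the network cannot detect phase until $|u|$ is at least of order $\log L$.

### 2.4. The model class at infinite depth

**Definition 2.2.** The *model class* $\mathcal F_\mu$ consists of the continuous $g:X\to\mathbb R$ such that for every $\varepsilon>0$ there is $R<\infty$ with
$$
\lim_{L\to\infty}\mathbb P\Big(\inf_{|u|\le R}\ \sup_{x\in X}|f_u(x)-g(x)|\le\varepsilon\Big)=1 .
$$

**Theorem 2.2.**

*(a) If $\mu$ is of Delta type, $\mathcal F_\mu$ is the set of all continuous translation-invariant functions.*

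*(b) If $\mu$ is dispersive, $\mathcal F_\mu$ is the set of all continuous functions of $\Sigma(x)$.*

*(c) If $\mu$ is not of Delta type, some continuous translation-invariant function lies outside $\mathcal F_\mu$.*

Five channels therefore suffice for universality on grayscale images of any size. No fixed number of channels makes a dispersive initialization universal.

The variance of each tap, which governs the mean field theory, does not decide the model class. A Delta kernel at a uniformly random tap has spatially uniform variance, yet it is universal.

## 3. Training

We now show that gradient-based training realizes these model classes.

### 3.1. Generalization

Let $(x,Y)$ have an arbitrary distribution on $X\times[-1,1]$. Let $\mathcal R(u)=\mathbb E(\tanh f_u(x)-Y)^2$, and let $\widehat{\mathcal R}$ be its empirical version on $m$ independent samples. Noisy gradient descent with weight decay toward the initial kernels is
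$$
u_0=s\xi_0,\qquad u_{t+1}=\rho u_t-\eta\nabla\widehat{\mathcal R}(u_t)+s\sqrt{1-\rho^2}\,\xi_{t+1}. \tag{3.1}
$$
Here $\eta,s>0$, $0<\rho<1$, and the $\xi_t$ are independent standard Gaussians. The starting noise has variance $s^2/L$ in each kernel entry. Define
$$
\mathcal R^*_\mu=\begin{cases}\mathbb E\operatorname{Var}(Y\mid x\text{ modulo translations}),&\mu\text{ of Delta type},\\ \mathbb E\operatorname{Var}(Y\mid\Sigma(x)),&\mu\text{ dispersive}.\end{cases}
$$
For a translation-invariant task, the first quantity is the Bayes risk.

**Theorem 3.1.** *Let $\mu$ be of Delta type or dispersive.*

*(a) For every $\varepsilon>0$ there are $m,T,\eta,\rho,s$, independent of $L$, such that $\limsup_{L}\mathbb E\mathcal R(u_T)\le\mathcal R_\mu^*+\varepsilon$.*

*(b) For all fixed $T,\eta,\rho,s$ and any sample sizes $m=m(L)$, we have $\liminf_L\mathbb E\mathcal R(u_T)\ge\mathcal R^*_\mu$.*

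*(c) In continuous time the lower bound is uniform in training time. Let $\lambda>0$, $\tau=\lambda s^2$, $u_0=s\xi_0$, and*
$$
du_t=-\big(\nabla\widehat{\mathcal R}(u_t)+\lambda u_t\big)dt+\sqrt{2\tau}\,dB_t. \tag{3.2}
$$
*Then $\mathbb E\mathcal R(u_t)\ge\mathcal R_\mu^*-Ce^{Cs^2+4/\tau}L^{-1/2}$ for all $t$, all $m$ and all $L\ge s^2$.*

For example, a grayscale image $x$ and its upside-down copy $\check x(\alpha)=x(-\alpha)$ have the same second-order statistics. Draw an image of a six, turn it upside down with probability $1/2$, and let $Y=\pm1$ record the choice. Suppose that no upside-down six is a translate of a six. Then the limiting test error is $0$ for Delta-Orthogonal kernels. For the kernels (2.2) it is $1$, the error of always predicting zero.

### 3.2. Trainability

The same task separates the two initializations under plain gradient descent, without noise or weight decay.

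Let $c_0=1$, and let $x^1,\dots,x^m\in X$ have pixel values whose absolute values are all distinct. Label each $x^i$ by $+1$ and each $\check x^i$ by $-1$. Start from $u_0$ with $\omega^l=0$, $\nu^l=0$ and a fixed unit readout. Following Chizat et al. (2019), use the centered output $\Gamma(f_u-f_{u_0})$ with a multiplier $\Gamma\ge1$. Let $\mathcal L$ be its mean squared error on the $2m$ images, so that $\mathcal L(u_0)=1$, and iterate
$$
u_{t+1}=u_t-\eta\Gamma^{-2}\nabla\mathcal L(u_t).
$$

**Theorem 3.2.** *Fix $\delta>0$, a sufficiently small $\eta$, and a sufficiently large $\Gamma$, all independent of $L$. There is a constant $C$ such that, for all large $L$, the following hold with probability at least $1-\delta$.*

*(a) For Delta-Orthogonal kernels, $\mathcal L(u_t)\le e^{-t/C}$ for all $t$.*

*(b) For dispersive kernels, $\mathcal L(u_t)\ge1-C/\sqrt L$ for all $t\le\sqrt L/C$.*

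Dynamical isometry thus does not guarantee depth-independent training time in CNNs, even on two training images.

## 4. Discussion

At infinite depth, the initialization of a vanilla CNN determines its model class. Spread orthogonal kernels lose no information, but they leave the nonlinearity with access only to the energy at each frequency. Delta kernels are exactly the isotropic orthogonal kernels that avoid any such restriction. With them, neither residual connections nor normalization is needed for universal learning at a depth-independent number of steps and samples.

The results concern tanh networks with periodic boundaries and average pooling, with the image size fixed as the depth grows. We have not optimized the constants, and those in Theorem 3.1(a) can be very large. We therefore make no numerical prediction for the experiments of Xiao et al. (2018). Those experiments also place three convolutions, two of them strided, before the deep block. In such an architecture Theorem 2.1 applies to the features entering the block, provided they have the scale in (2.1). Finding the sharp depth at which phase is lost, as a function of image size, remains open.

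# Supplemental Material

## A. Averaging over Depth

Put $y^l=\sqrt Lz^l$, $W^l=K^l+\omega^l/\sqrt L$ and $\phi_L(t)=\sqrt L\tanh(t/\sqrt L)$. Then
$$
y^0=x,\qquad h^l=W^ly^{l-1}+\nu^l/\sqrt L,\qquad y^l=\phi_L(h^l).
$$
Here $\phi_L$ is a shaped activation in the sense of Martens et al. (2021) and Li, Nica & Roy (2022). For all real $t$,
$$
|\phi_L'(t)|\le1,\quad|\phi_L''(t)|\le\frac{2|t|}L,\quad|\phi_L(t)-t|\le\frac{|t|^3}{3L},\quad\Big|\phi_L(t)-t+\frac{t^3}{3L}\Big|\le\frac{C|t|^5}{L^2}. \tag{S1}
$$

Let $U_l=K^l\cdots K^1$ and $v^l=U_l^Ty^l$. In this moving frame,
$$
v^l=\Phi_l(v^{l-1}+A_lv^{l-1}+b_l),\qquad f_u(x)=\bar a\cdot\langle v^L\rangle,
$$
where
$$
\Phi_l(v)=U_l^T\phi_L(U_lv),\quad A_l=\frac{U_l^T\omega^lU_{l-1}}{\sqrt L},\quad b_l=\frac{U_l^T\nu^l}{\sqrt L},\quad\bar a=\hat U_L(0)^Ta .
$$
Each $A_l$ is a convolution and each $b_l$ is a constant field.

Let $G$ be the closed group generated by the support of $\mu$. It is compact, and by isotropy it contains $O(c)$. With entrywise cubes and Haar measure, set
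$$
F_U(v)=-\tfrac13U^T(Uv)^3,\qquad V(v)=\tfrac1{12}\int_G\|Uv\|_{\ell^4}^4\,dU,\qquad F=\int_GF_U\,dU=-\nabla V .
$$
Let $\bar\Phi$ be the time-$1/L$ flow of $F$. Since $V$ is convex and $F(0)=0$, the map $\bar\Phi$ is 1-Lipschitz and
$$
\bar\Phi(v)=v+F(v)/L+O(|v|^5/L^2).
$$
Define the *averaged network* $\bar v^l,\bar f_u$ by replacing every $\Phi_l$ with $\bar\Phi$. Fix a norm on homogeneous cubic maps and put
$$
S_l=\frac1L\sum_{j\le l}(F_{U_j}-F),\qquad\zeta=\frac1L+\max_{l\le L}\|S_l\|\le C .
$$

In the next two statements the kernels are fixed, $x\in X$, and $u=u^\circ+s\xi$. Here $\xi$ is standard Gaussian, $s\ge0$, and $L\ge\max(|u^\circ|^2,s^2)$. We write $\|\cdot\|_p$ for the $L^p$ norm over $\xi$, and $C_*$ for any bound of the form $Ce^{C(|u^\circ|+s^2)}$. The case $s=0$ gives deterministic bounds.

**Proposition A.1.** $\|v^L-\bar v^L\|_2\le C_*\zeta$.

**Lemma A.2.** *For each $p<\infty$, the $L^p$ norms of $y^l$, $h^l$, $f_u$, $\nabla_uf_u$ and $\nabla_u^2f_u$ (in Frobenius norm) are at most $C_*$. Moreover, $\|f_u-f_{u^\circ}\|_2\le C_*s$.*

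**Lemma A.3.** *If $g$ is a polynomial on $G$ with Haar mean zero, then $\mathbb E\max_{l\le L}|\sum_{j\le l}g(U_j)|^2\le C_gL$. In particular, $\mathbb E\zeta^2\le C/L$.*

We prove the proposition first and the lemmas afterwards. Write $u^l=(\omega^l,\nu^l)$ and
$$
d_l=\frac{|u^{\circ l}|}{\sqrt L}+\frac{1+s^2}{L},\qquad\text{so that}\quad\sum_ld_l\le1+s^2+|u^\circ|.
$$
The mean of $u^l/\sqrt L$ is $O(d_l)$, and so is each of its absolute moments of order at least two.

*Proof of Proposition A.1.* As in classical averaging theory, we make a near-identity change of variables. Let $D^l=v^l-S_l(v^l)-\bar v^l$, so that $D^0=0$.

By (S1), both $\Phi_l(g)-S_l(\Phi_l(g))$ and $\bar\Phi(g-S_{l-1}(g))$ equal
$$
g-S_{l-1}(g)+F(g)/L+O\big(\zeta L^{-1}(1+|g|)^{15}\big).
$$
Apply this with $g=v+A_lv+b_l$, where $v=v^{l-1}$, and note that $|g|=|h^l|$. Since $\bar\Phi$ is 1-Lipschitz,
$$
|D^l|\le|D^{l-1}+Z_l|+C\zeta L^{-1}(1+|h^l|)^{15},
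$$
where
$$
Z_l=A_lD^{l-1}+A_lS_{l-1}(v)+S_{l-1}(v)-S_{l-1}(v+A_lv+b_l).
$$

Condition on the earlier layers. Then $Z_l$ is a polynomial of degree at most three in $u^l/\sqrt L$, with no constant term. Its coefficients are $O(M)$, where $M=|D^{l-1}|+\zeta(1+|v|)^3$. Its conditional mean is therefore $O(d_lM)$, and its conditional second moment is $O(d_lM^2)$.

Use $(r+r')^2\le(1+1/L)r^2+(1+L)r'^2$ and Lemma A.2 to obtain
$$
\mathbb E|D^l|^2\le(1+Cd_l)\,\mathbb E|D^{l-1}|^2+C_*d_l\zeta^2 .
$$
Iterating gives $\|D^L\|_2\le C_*\zeta$. Finally, $\|S_L(v^L)\|_2\le C_*\zeta$. ∎

*Proof of Lemma A.2.* For fixed $z$ and even $p$, expand in $u^l/\sqrt L$ and use $|K^lz|=|z|$. This gives
$$
\mathbb E|W^lz|^p\le(1+Cd_l)|z|^p,\qquad\mathbb E\big(1+|W^lz+\nu^l/\sqrt L|^2\big)^{p/2}\le(1+Cd_l)(1+|z|^2)^{p/2}. \tag{S2}
$$
The second inequality bounds $y^l$, $h^l$ and $f_u$.

Let $\partial,\partial'$ be derivatives in coordinates of $u^l,u^{l'}$. We have $|\partial y^j|\le|\partial h^j|$ and
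$$
\partial h^j=W^j\partial y^{j-1}+1_{j=l}\,L^{-1/2}O(1+|y^{j-1}|).
$$
So (S2) gives $\|\partial h^j\|_p\le C_*L^{-1/2}$.

Next, $\partial\partial'y^j=\phi_L'(h^j)\,\partial\partial'h^j+\phi_L''(h^j)\,\partial h^j\,\partial'h^j$. By (S1), (S2) and Hölder's inequality,
$$
\|\partial\partial'y^j\|_p\le(1+Cd_j)\|\partial\partial'y^{j-1}\|_p+C_*L^{-1}1_{j\in\{l,l'\}}+C_*L^{-2}.
$$
Hence $\|\partial\partial'y^L\|_p\le C_*/L$. There are $O(L)$ hidden coordinates and $f_u$ is linear in $a$, so summing squares bounds the gradient and the Hessian.

Finally, let $\Delta^l$ be the difference between the values of $y^l$ at $u$ and at $u^\circ$. The activation is 1-Lipschitz and the new noise in each layer is centered. Thus $\mathbb E|\Delta^l|^2\le(1+Cd_l)\mathbb E|\Delta^{l-1}|^2+C_*s^2/L$, which gives $\|\Delta^L\|_2\le C_*s$. The readout noise contributes a further $C_*s$. ∎

*Proof of Lemma A.3.* Let $Pg(U)=\mathbb Eg(KU)$. This operator acts on the finite-dimensional space of mean-zero polynomials on $G$ of degree at most $\deg g$. It is an average of isometries of $L^2(G)$. A fixed vector is therefore invariant under the support of $\mu$, hence constant, hence zero.

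So $g=\chi-P\chi$ for some polynomial $\chi$. The partial sums differ by a bounded quantity from the martingale $\sum_j[\chi(U_j)-P\chi(U_{j-1})]$, which has bounded increments. Doob's inequality finishes the proof. ∎

## B. The Averaged Nonlinearity

Let $\mathcal O$ be the group of all orthogonal convolutions, local or not. It has one factor $O(c)$ for each $\theta=-\theta$ and one factor $U(c)$ for each other pair $\pm\theta$.

**Lemma B.1.** *The potential $V$ is a linear combination of terms*
$$
\big(\hat v(\theta_1)\cdot\hat v(\theta_2)\big)\big(\hat v(\theta_3)\cdot\hat v(\theta_4)\big),\qquad\theta_1\sim-\theta_2,\quad\theta_3\sim-\theta_4,
$$
*where the dot product is bilinear. If $\mu$ is dispersive, then $\int_GU^{\otimes4}dU=\int_{\mathcal O}U^{\otimes4}dU$.*

*Proof of Theorem 2.1.* By Lemma B.1, each $\psi\in\Psi_\mu$ preserves $V$. Since $\psi$ is orthogonal, it commutes with $\bar\Phi$. It also commutes with all convolutions, fixes constant fields, and preserves means. Thus $\bar f_u(\psi x)=\bar f_u(x)$ for every $u$. Now apply Proposition A.1 with $s=0$, together with Lemma A.3. ∎

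*Proof of Lemma B.1.* The complexified space of fields is a sum of copies of $\mathbb C^c$, on which $U$ acts by the matrices $\hat U(\theta)$. A $G$-invariant tensor of order four therefore splits into invariant components indexed by $(\theta_1,\dots,\theta_4)$.

Every $O(c)$-invariant tensor of order four is a combination of the three pairings (Weyl, 1939). So each component is a form
$$
w_1(e_1\cdot e_2)(e_3\cdot e_4)+w_2(e_1\cdot e_3)(e_2\cdot e_4)+w_3(e_1\cdot e_4)(e_2\cdot e_3)
$$
in vectors $e_i\in\mathbb C^c$. Acting by $U\in G$ replaces $e_i\cdot e_j$ with $e_i^TM_{ij}e_j$, where
$$
M_{ij}=\hat U(\theta_i)\hat U(\theta_j)^T=\hat U(\theta_i)\hat U(-\theta_j)^{-1}.
$$

Suppose that $w_1\ne0$ and $e_1\cdot e_2=0$. Since $c\ge5$, some $e_3\neq0$ satisfies
$$
e_1\cdot e_3=e_2\cdot e_3=e_1^TM_{13}e_3=e_2^TM_{23}e_3=0.
$$
Invariance gives $(e_1^TM_{12}e_2)(e_3^TM_{34}e_4)=0$ for every $e_4$, so $e_1^TM_{12}e_2=0$. Hence every nonzero $e_2$ is an eigenvector of $M_{12}$, and $M_{12}$ is scalar. This holds for all $U\in G$, so $\theta_1\sim-\theta_2$.

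The same argument applies to every pair in every pairing with nonzero coefficient. Since $V$ is given by a $G$-invariant tensor, the first claim follows.

If $\mu$ is dispersive, only opposite frequencies are paired, and such pairings are $\mathcal O$-invariant. The two Haar integrals are then orthogonal projections onto the same space. ∎

**Corollary B.2.** *For $\mu$ of Delta type,*
$$
F(v)(\alpha)=-\frac{|v(\alpha)|^2\,v(\alpha)}{c+2}.
$$
*For dispersive $\mu$, we have $\widehat{F(v)}(\theta)=-\lambda_\theta(v)\hat v(\theta)$. Each $\lambda_\theta(v)$ is a real linear combination of the energies $|\hat v(\theta')|^2$, and*
$$
\lambda_0(v)=\frac{|\langle v\rangle|^2}{c+2}+\frac{\big\langle|v-\langle v\rangle|^2\big\rangle}{c}.
$$

*Proof.* For Haar $O\in O(c)$ and $w\in\mathbb R^c$, we have $\mathbb E\|Ow\|_{\ell^4}^4=3|w|^4/(c+2)$. In the Delta case $G$ is generated by channel rotations and translations, which gives the first formula.

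In the dispersive case, Lemma B.1 makes $V$ a quadratic form in the energies and allows us to average over $\mathcal O$. Write $v=w+v'$ with $w=\langle v\rangle$. The two parts are rotated independently, so
$$
V(v)=\frac{n^d|w|^4}{4(c+2)}+\frac{|w|^2|v'|^2}{2c}+V(v').
$$
Differentiate in $w$ and divide by $n^d$. ∎

**Lemma B.3.** *The initialization (2.2) is dispersive.*

*Proof.* Suppose $\theta\sim\theta'$. Fix every factor except the one containing $P_1$, and let $P_1$ range over all projections of some rank strictly between $0$ and $c$. The matrices $P_1+e^{i(\theta_1-\theta_1')}(1-P_1)$ are then all proportional to one fixed matrix, so they commute. The projections do not all commute, which forces $\theta_1=\theta_1'$. Varying the last projection $Q_{2k}$ gives $\theta_2=\theta_2'$. ∎

*Proof of Theorem 2.2(c).* Let $Z=\{\theta:\theta\sim0\}$, and note that $Z=-Z$. Define $\psi\in\Psi_\mu$ by $\hat\psi=1$ on $Z$ and $\hat\psi=-1$ elsewhere. By Theorem 2.1, every member of $\mathcal F_\mu$ is $\psi$-invariant.

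Suppose $\mathcal F_\mu$ contains all continuous translation-invariant functions. These functions separate translation orbits, so $\psi x$ is a translate of $x$ for every $x\in X$. Taking $x$ to be a single pixel shows that $\psi$ is translation by some $\gamma$. Since $\psi^2=1$, we have $2\gamma=0$. Also $Z=\{\theta:e^{i\theta\cdot\gamma}=1\}$.

Because $n>4k$, two distinct points of $ker$ cannot differ by $\gamma$. The characters $e^{i\theta\cdot\beta}$, $\beta\in ker$, are thus distinct on the group $Z$, and so they are linearly independent there.

Let $K$ be in the support of $\mu$. A linear functional that vanishes on $\hat K(0)$ vanishes on $\hat K(\theta)$ for all $\theta\in Z$, and hence on every tap. Therefore $K(\beta)=g(\beta)\hat K(0)$ for a real scalar filter $g$.

By orthogonality, the autocorrelation of $g$ vanishes at every nonzero lag. No lags wrap around the grid, because $n>4k$. If $g$ had two nonzero taps, its lexicographically first and last taps would give a nonzero autocorrelation at their difference. So $K$ has a single tap, and $\mu$ is of Delta type. ∎

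## C. Construction of Approximating Networks

Here $\mu$ is of Delta type or dispersive. Translation invariance of (2.1) and Theorem 2.1 show that $\mathcal F_\mu$ is contained in the classes claimed in Theorem 2.2(a,b). For the reverse inclusions we view the network as a control system, as in Tabuada & Gharesifard (2020) and Li, Lin & Shen (2022).

### C.1. Available controls

We first define a vector space $\mathcal A$ of convolutions.

- In the Delta case, let $\gamma$ be the random position of the tap and let $p_\beta=\mathbb P(\beta+\gamma\in ker)$. Then $\mathcal A$ consists of the convolutions supported on $\{\beta:p_\beta>0\}$. This set contains $0$ and at least one of the two unit vectors along each axis.
- In the dispersive case, $\mathcal A=\operatorname{span}\{U^TMU:\ U\in\mathcal O,\ M\in\mathbb R^{c\times c}\}$.

In the dispersive case, $\mathcal A$ contains every convolution with traceless symbol. To see this, take $U$ to be the identity away from $\pm\theta$. Then $U^TMU-M$ is supported on $\pm\theta$. Take $M$ traceless and subtract the Haar average over such $U$. What remains has symbol $\hat U(\theta)^*M\hat U(\theta)$ at $\theta$. This settles the case $\theta=-\theta$. Otherwise, unitary conjugates of real traceless symmetric matrices span the traceless Hermitian matrices, and unitary conjugates of real antisymmetric matrices span the traceless skew-Hermitian ones.

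**Lemma C.1.** *Let $A(t)\in\mathcal A$ and $b(t)\in\mathbb R^c$ be piecewise constant on $[0,1]$, and let*
$$
\dot v=A(t)v+b(t)+F(v),\qquad v(0)=x. \tag{S3}
$$
*There are hidden parameters, measurable in the kernels and of norm bounded uniformly in $L$ and the kernels, such that $\sup_{x\in X}|v^L-v(1)|\to0$ in probability.*

*Proof.* Solutions exist for all positive times because $v\cdot F(v)\le0$. Put $\nu^l=L^{-1/2}U_lb(l/L)$, and abbreviate $A=A(l/L)$.

In the Delta case, let $\Lambda(\beta)=A(\beta)/p_\beta$ on the support of $A$, and $\Lambda(\beta)=0$ elsewhere. Take $\omega^l$ to be $L^{-1/2}U_l\Lambda U_{l-1}^T$ with its nonlocal taps deleted. Then $LA_l$ has taps $\Lambda(\beta)1_{\beta+\gamma_l\in ker}$. These convolutions are bounded, independent across layers, and have mean $A(l/L)$.

In the dispersive case, let $\Pi$ be the orthogonal projection onto the central tap, and set
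$$
\mathcal M\Lambda=\int_GU^T\,\Pi(U\Lambda U^T)\,U\,dU .
$$
By Lemma B.1 we may integrate over $\mathcal O$ instead. So $\mathcal M$ is the average of the orthogonal projections onto the spaces $U^T\mathbb R^{c\times c}U$, and its range is $\mathcal A$. Solve $\mathcal M\Lambda=A$ and put
$$
\omega^l=L^{-1/2}\,\Pi(U_l\Lambda U_l^T)\,K^l.
$$
This kernel is local. We have $LA_l=U_l^T\Pi(U_l\Lambda U_l^T)U_l$, and Lemma A.3 applies to $LA_l-A$ on each interval where $A(t)$ is constant.

In both cases $|u^l|=O(L^{-1/2})$, and
$$
\max_l\Big\|\sum_{j\le l}\big(A_j-A(j/L)/L\big)\Big\|\to0\quad\text{in probability}.
$$
The averaged trajectories are bounded and satisfy
$$
\bar v^l-\bar v^{l-1}=A_l\bar v^{l-1}+\frac{b(l/L)+F(\bar v^{l-1})}{L}+O(L^{-2})=O(1/L).
$$
Summation by parts therefore replaces $A_l$ by $A(l/L)/L$, with a total error that tends to zero uniformly on $X$. Grönwall's inequality gives $\bar v^L\to v(1)$, and Proposition A.1 transfers this to $v^L$. ∎

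### C.2. Computing polynomials

Restrict to the space $\mathcal H_0$ of fields whose last channel is zero. By Corollary B.2, $F$ preserves $\mathcal H_0$. Call a convolution on $\mathcal H_0$ *admissible* if it has a block-diagonal extension in $\mathcal A$. In the dispersive case every convolution is admissible, since the last channel can cancel its trace.

Let $\mathcal S$ be the set of continuous maps of $\mathcal H_0$ that, for every $T>0$, are locally uniform limits of time-$T$ flows of (S3) with admissible controls. This set is closed under composition and under locally uniform limits. Write $w_i$ for channel $i$ and $\mathsf e_i$ for the corresponding unit vector.

The argument below extracts a square from a Taylor expansion, as in Kidger & Lyons (2020). It then computes with three registers, as in Ben-Or & Cleve (1992).

*Proof of Theorem 2.2(a,b).*

**Step 1: flows.** For admissible $A$, constant $b\in\mathcal H_0$ and $\kappa\ge0$, we claim that the time-one map of $Av+b+\kappa F(v)$ lies in $\mathcal S$.

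Using the control $\delta^{-1}(\log r)I$ for time $\delta$ approximates dilation by $r$ as $\delta\to0$. For $\kappa>0$, put $T'=T-2\delta$ and $r^2=\kappa/T'$. Dilate by $r$, use the controls $(A/T',\,rb/T')$ for time $T'$, and dilate back. Since $F$ is cubic, this converges to the required map. The case $\kappa=0$ follows by closure.

In particular, $\mathcal S$ contains additions of constants, positive rescalings of channels, and the shears $w_i\leftarrow w_i+t\,w_j(\cdot+\beta)$ for $i\neq j$ and admissible $\beta$. A commutator of two shears through a third channel multiplies their filters, and the admissible $\beta$ generate $sp$. So $\mathcal S$ can add any filtered copy of one channel to another.

**Step 2: products.** For scalar fields, define
$$
B(w,w')=\begin{cases}ww',&\text{Delta type},\\ \langle w\rangle\langle w'\rangle+\frac{c+2}{c}\big(\langle ww'\rangle-\langle w\rangle\langle w'\rangle\big),&\text{dispersive}.\end{cases}
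$$
The second expression is read as a constant field.

Let $e$ be the constant field $\pm\mathsf e_i$, and write
$$
F(e+v)-F(e)-DF(e)v=Q(v)+F(v),
$$
where $Q$ is quadratic. Corollary B.2 gives
$$
Q(w\mathsf e_j)=\mp\frac{B(w,w)}{c+2}\,\mathsf e_i\qquad(j\ne i).
$$
In the dispersive case this follows from $\lambda_\theta(e+tw\mathsf e_j)=\lambda_\theta(e)+t^2\lambda_\theta(w\mathsf e_j)$.

The map $DF(e)$ is an admissible convolution, and $F(e)$ and $DF(e)e$ are constant fields. By Step 1, the time-one map of $\kappa(Q+F)$ lies in $\mathcal S$.

Conjugate it by the rescaling $v_j=\epsilon w_j$ and $v_{j'}=\epsilon^2w_{j'}$ for $j'\ne j$. The vector field becomes $\kappa Q(w_j\mathsf e_j)+O(\epsilon)$ on compact sets. Letting $\epsilon\to0$ shows that $\mathcal S$ contains
$$
w_i\leftarrow w_i+tB(w_j,w_j)\qquad\text{for all }t\in\mathbb R.
$$
By polarization and Step 1, it also contains $w_i\leftarrow w_i+tB(w_j,w_{j'})$ for distinct $i,j,j'$.

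**Step 3: registers.** Keep $x$ in the first $c_0$ channels and call the next three channels registers. Let $\mathcal P$ be the set of field-valued functions $p(x)$ such that $\mathcal S$ can add any multiple of $p(x)$ to any register while leaving all other channels unchanged. This is a vector space. By Step 1 it contains the constants and all filtered input channels.

It is also closed under $B$. Suppose the two other registers hold $r,r'$. Move them through the values $(r,r')$, $(r+p,r')$, $(r+p,r'+q)$, $(r,r'+q)$, and then restore them. At each of these four stages apply Step 2, with alternating signs. The target register receives $t$ times
$$
B(r,r')-B(r+p,r')+B(r+p,r'+q)-B(r,r'+q)=B(p,q).
$$

**Step 4: approximation.** In the Delta case, $\mathcal P$ contains $\alpha\mapsto P(x(\cdot+\alpha))$ for every polynomial $P$. If $P$ uniformly approximates a translation-invariant $g$ on $X$, then so does the spatial mean of this field.

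In the dispersive case, $\mathcal P$ contains the constant fields $\langle x_i\rangle$ and $B(x_i,x_j(\cdot+\beta))$, and $B$ multiplies constant fields. It therefore contains all polynomials in the means and the autocorrelations $\langle x_i\,x_j(\cdot+\beta)\rangle$. These are the polynomials in $\Sigma(x)$, which are dense among the continuous functions of $\Sigma(x)$.

In either case, add the required field to a register $i$, which is initially zero. Apply Lemma C.1 and take $a=\hat U_L(0)\mathsf e_i$. ∎

## D. Noisy Gradient Descent

We follow the Gibbs measure approach of Raginsky et al. (2017); Suzuki & Akiyama (2020) give a dimension-free version for shallow networks. Let $\pi_0=\mathcal N(0,s^2I)$ and $\pi=Z^{-1}e^{-\widehat{\mathcal R}/\tau}\pi_0$. Note that $0\le\widehat{\mathcal R}\le4$.

We use the following standard facts. For the first two see Bakry et al. (2014). For the localization argument behind the third see Chen et al. (2023).

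1. The diffusion (3.2) is non-explosive and reversible for $\pi$. At stationarity, $\mathbb E|g(u_t)-g(u_0)|^2\le2\tau t\int|\nabla g|^2d\pi$.
2. By the Holley–Stroock perturbation principle, $\pi$ has Poincaré constant at most $s^2e^{4/\tau}$. So the $\chi^2$ divergence from $\pi$ contracts by the factor $\exp(-2\lambda e^{-4/\tau}t)$ in time $t$.
3. Take two processes with the same initial law and noise $\sqrt{2\tau}\,dB$. By Girsanov's theorem, the relative entropy of the first with respect to the second is at most $(4\tau)^{-1}\mathbb E\int|\text{difference of drifts}|^2dt$. The expectation is under the first.

Let $P_t$ be the law of (3.2) given the kernels and the sample. Since $\pi_0\le Ze^{4/\tau}\pi$ and $\pi$ is stationary,
$$
P_t\le Ze^{4/\tau}\pi\le e^{4/\tau}\pi_0\qquad\text{for all }t. \tag{S4}
$$
Likewise, the path law is at most $Ze^{4/\tau}$ times the stationary path law.

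*Proof of Theorem 3.1(a).* Theorem 2.2 and the density of continuous functions in $L^2$ give
$$
\mathcal R_\mu^*=\inf_{g\in\mathcal F_\mu}\mathbb E(\tanh g(x)-Y)^2.
$$
Section C thus provides parameters $u^\circ$, depending only on the kernels, with $|u^\circ|\le R$ and $\mathbb E\mathcal R(u^\circ)\le\mathcal R^*_\mu+\varepsilon$ for large $L$. Every choice below is independent of $L$.

*Gibbs measure.* By Lemma A.2, choose $s$ such that $\mathbb E\mathcal R(u^\circ+s\xi)\le\mathcal R_\mu^*+2\varepsilon$. Choose $\lambda$ with $\lambda R^2/2\le\varepsilon$. The measure $\pi$ minimizes $\int\widehat{\mathcal R}\,dP+\tau\,\mathrm{KL}(P\|\pi_0)$. Compare it with $P=\mathcal N(u^\circ,s^2I)$, whose entropy term is $\lambda|u^\circ|^2/2$. This gives
$$
\mathbb E\int\widehat{\mathcal R}\,d\pi\le\mathcal R^*_\mu+3\varepsilon.
$$

*Mixing.* We have $\chi^2(\pi_0\|\pi)\le e^{4/\tau}$. Fact 2 therefore gives a time $t$ with $\mathbb E\int\widehat{\mathcal R}\,dP_t\le\mathcal R_\mu^*+4\varepsilon$.

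*Generalization.* By (S4), $\mathrm{KL}(P_t\|\pi_0)\le4/\tau$. As in Xu & Raginsky (2017), the Donsker–Varadhan inequality and Hoeffding's lemma give, for every $\kappa>0$,
$$
\kappa\,\mathbb E\int(\mathcal R-\widehat{\mathcal R})\,dP_t\le\frac4\tau+\frac{2\kappa^2}m.
$$
The expected gap is thus at most $\sqrt{32/(\tau m)}$. Choose $m$ to make this at most $\varepsilon$.

*Discretization.* Freeze $\nabla\widehat{\mathcal R}$ in (3.2) on intervals of length $\delta=t/T$. At the grid times, the frozen process is exactly (3.1) with $\rho=e^{-\lambda\delta}$ and $\eta=(1-\rho)/\lambda$. For $|t'-t''|\le\delta$, Fact 1, the domination of path laws and Lemma A.2 give
$$
\mathbb E|\nabla\widehat{\mathcal R}(u_{t'})-\nabla\widehat{\mathcal R}(u_{t''})|^2\le2\tau\delta e^{4/\tau}\int|\nabla^2\widehat{\mathcal R}|^2d\pi_0\le C_*\tau\delta e^{4/\tau}.
$$
By Fact 3, the relative entropy of the two path laws is at most $C_*e^{4/\tau}t\delta$. For large $T$, Pinsker's inequality shows that their expected risks differ by at most $\varepsilon$. The total excess risk is at most $6\varepsilon$. ∎

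*Proof of Theorem 3.1(b,c).* In the Delta case, $\mathcal R(u)\ge\mathcal R^*_\mu$ for every $u$, because $f_u$ is translation invariant.

In the dispersive case, $\bar f_u$ is a function of $\Sigma(x)$. Hence
$$
\mathcal R(u)\ge\mathcal R_\mu^*-4\mathcal D(u),\qquad\mathcal D(u)=\mathbb E_x|\tanh f_u(x)-\tanh\bar f_u(x)|\le2.
$$
Proposition A.1 and Lemma A.3 give $\mathbb E\int\mathcal D\,d\pi_0\le Ce^{Cs^2}L^{-1/2}$. Together with (S4), this proves (c).

For (b), let $\mathbb P_0$ be the joint law of the kernels, the sample, and an independent $u\sim\pi_0$. We show by induction on $t$ that events $E_L$ with $\mathbb P_0(E_L)\to0$ also have vanishing probability when $u$ is replaced by $u_t$. The case $t=0$ is immediate.

Let $q(u)$ be the probability of landing in $E_L$ after one step of (3.1) from $u$ with the gradient omitted. That step preserves $\pi_0$, so $\mathbb E_0q=\mathbb P_0(E_L)\to0$. By the Cauchy–Schwarz inequality, the corresponding probability for the true step is at most
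$$
\exp\Big(\frac{\eta^2|\nabla\widehat{\mathcal R}(u)|^2}{2s^2(1-\rho^2)}\Big)\sqrt{q(u)}.
$$
By Lemma A.2, the gradient is bounded in $\mathbb P_0$-probability, uniformly in $m$. The displayed quantity therefore tends to zero in $\mathbb P_0$-probability. By the inductive hypothesis it also tends to zero in probability at $u=u_t$, which completes the induction.

It follows that $\mathcal D(u_T)\to0$ in probability, and hence in mean. ∎

## E. Plain Gradient Descent

**Lemma E.1.** *In the setting of Theorem 3.2(a), there is $\sigma>0$ such that, for large $L$ and with probability at least $1-\delta$, the matrix whose $2m$ rows are the gradients $\nabla_uf_{u_0}(x)$ at the training images has least singular value at least $\sigma$.*

*Proof of Theorem 3.2.* On the ball $|u-u_0|\le2$, Lemma A.2 gives
$$
\|\nabla^2\mathcal L\|\le C\Gamma^2,\qquad|\nabla\mathcal L|\le C\Gamma\sqrt{\mathcal L}.
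$$
Take $\eta$ small. Until the iterates leave the unit ball about $u_0$, every step has length at most one and satisfies
$$
\mathcal L(u_{t+1})\le\mathcal L(u_t)-\frac{\Gamma^2}{2\eta}|u_{t+1}-u_t|^2. \tag{S5}
$$

For (b), recall that $\Sigma(\check x)=\Sigma(x)$. By Theorem 2.1, the outputs $g,\check g$ on each pair differ by at most $C\Gamma\zeta$ on the ball of radius two. Since
$$
\tfrac12\big[(g-1)^2+(\check g+1)^2\big]\ge1-(g-\check g),
$$
we have $\mathcal L\ge1-C\Gamma\zeta$ there. Sum (S5) and apply the Cauchy–Schwarz inequality. Up to and including the first exit from the unit ball, this gives
$$
|u_t-u_0|^2\le Ct\eta\zeta/\Gamma.
$$
With probability at least $1-\delta$ we have $\zeta\le\sqrt{C/(\delta L)}$. The exit then takes $\Omega(\sqrt L)$ steps, which proves (b).

For (a), Lemmas E.1 and A.2 give $r\in(0,1)$ such that the least singular value stays above $\sigma/2$ on $|u-u_0|\le r$. On this ball,
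$$
|\nabla\mathcal L|^2\ge\frac{\Gamma^2\sigma^2}{2m}\,\mathcal L.
$$
So (S5) yields $\mathcal L(u_{t+1})\le(1-\kappa)\mathcal L(u_t)$ with $\kappa=\eta\sigma^2/(4m)$. The step lengths sum to at most $C\eta/(\Gamma\kappa)$, which is less than $r$ for large $\Gamma$. By induction, the iterates never leave this ball. ∎

*Proof of Lemma E.1.* Let $\varpi_t(z)=\sqrt{1+2tz^2/(c+2)}$. With zero controls, (S3) has the solution
$$
v(t,\alpha)=\frac{x(\alpha)}{\varpi_t(x(\alpha))}\,\mathsf e_1.
$$

Let $\beta$ be a signed unit vector of the grid and let $j\ge2$. During $[0,t_0]$, apply the control that adds $\epsilon v_1(\cdot+\beta)$ to $\dot v_j$. Linearizing (S3) gives
$$
\partial_\epsilon\langle v(1)\rangle\big|_{\epsilon=0}=\mathsf e_j\int_0^{t_0}\chi_{t,\beta}(x)\,dt,\qquad\chi_{t,\beta}(x)=\Big\langle\frac{\varpi_t(x(\alpha))}{\varpi_1(x(\alpha))}\cdot\frac{x(\alpha+\beta)}{\varpi_t(x(\alpha+\beta))}\Big\rangle .
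$$

Lemma C.1 realizes this control by parameters $u_0+\epsilon\Delta$, where $|\Delta|\le1$ and $\Delta$ does not depend on $\epsilon$. By the Hessian bound in Lemma A.2, difference quotients approximate the directional derivative within $C\epsilon$, uniformly in $L$. Letting $L\to\infty$ and then $\epsilon\to0$ gives
$$
\nabla f_{u_0}(x)\cdot\Delta-\bar a_j\int_0^{t_0}\chi_{t,\beta}(x)\,dt\to0\quad\text{in probability}. \tag{S6}
$$

We claim that the functions $(t,\beta)\mapsto\chi_{t,\beta}(x)$ of the $2m$ training images are linearly independent. Since $\chi_{t,\beta}(\check x)=\chi_{t,-\beta}(x)$, a nontrivial relation would read
$$
\sum_i\big[c_i\chi_{t,\beta}(x^i)+\check c_i\chi_{t,-\beta}(x^i)\big]=0.
$$
Among the images with $(c_i,\check c_i)\ne0$, let $z=x^i(\alpha_*)$ be the unique pixel of largest absolute value. By analyticity, the relation extends from $[0,1]$ to all $t>t_*=-(c+2)/(2z^2)$.

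Multiply it by $\varpi_t(z)$ and let $t\downarrow t_*$. Doing this for $\beta$ and for $-\beta$ gives
$$
c_ir_-+\check c_ir_+=c_ir_++\check c_ir_-=0,\qquad r_\pm=\frac{\varpi_{t_*}(x^i(\alpha_*\pm\beta))}{\varpi_1(x^i(\alpha_*\pm\beta))}.
$$
The numbers $r_\pm$ are positive. They are distinct because $\varpi_{t_*}/\varpi_1$ is strictly decreasing in the absolute value of its argument. So $c_i=\check c_i=0$, a contradiction.

Finitely many pairs $(t_0,\beta)$ therefore give a deterministic matrix of integrals in (S6) with full row rank. The vector $\bar a$ is uniform on the unit sphere, so $\max_{j\ge2}|\bar a_j|$ exceeds a positive constant with probability at least $1-\delta/2$. The corresponding directions $\Delta$ are finite in number and have norm at most one, so (S6) proves the lemma. ∎
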